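# SPECTRAL BISECTION ON UNIFORM MESHES OF THE SQUARE AND THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guattery and Miller showed that spectral bisection can cut $\Theta(n)$ edges of a long, thin planar graph on $n$ vertices. We determine whether this can happen on *uniform meshes* of the square or the cube, that is, on unweighted triangulations whose elements have comparable sizes and bounded aspect ratios. For the cube it can. We construct uniform tetrahedral meshes on which the median cut of the exact second Laplacian eigenvector has $\Theta(n)$ edges, although $O(n^{2/3})$ suffice. For the square it cannot: every threshold cut has $O(n^{1-c})$ edges, where $c>0$ depends only on the uniformity constant. This dependence is necessary, since for every $\epsilon>0$ some uniformity constant admits meshes of the square whose spectral bisections have $\Omega(n^{1-\epsilon})$ edges.

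**Key words.** graph partitioning, spectral bisection, finite element meshes, unique continuation

**AMS subject classifications.** 05C50, 05C85, 35B60, 65N50

## 1. Introduction

Spectral bisection splits a graph at the median entry of an eigenvector for the second smallest Laplacian eigenvalue $\lambda_2$. Guattery and Miller [11] proved that it cuts a constant fraction of the edges of their *roach graph*, a ladder with half of its rungs removed. They also asked for performance bounds on the classes of graphs used in practice, among them three-dimensional finite element meshes.

The roach looks easy to avoid, since it discretizes a thin domain with a long slit. One might expect the method to be safe when the domain is as simple as possible and the elements have uniform size and shape. We show that the answer depends on the dimension.

Our main result (Theorem 5.2) is a family of uniform tetrahedral meshes of the cube on which spectral bisection produces edge and vertex separators of size $\Theta(n)$. The graphs are unweighted and $\lambda_2$ is simple. Every sufficiently balanced threshold cut is equally bad. Thus the roach's worst-case behavior persists on a convex domain, with no bottleneck and no mesh grading. The uniformity constant is absolute, but it is large and we do not compute it.

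Three dimensions are necessary. On a uniform mesh of the square, every threshold cut has $O(n^{1-c})$ edges (Theorem 6.4). The exponent nevertheless approaches $1$ as the uniformity constant grows (Theorem 7.1), while the best bisection has $O(\sqrt n)$ edges.

The main new tool is a rounding procedure. The eigenvector of our counterexample is exponentially small where it oscillates, so its signs cannot be controlled by approximating real weights to fixed precision. We instead build the mesh one layer at a time, and each layer cancels the errors of the one before it.

Section 2 reviews earlier work, and Section 3 gives notation and background. Section 4 presents the rounding procedure, which Section 5 applies to the cube. Sections 6 and 7 prove the upper and lower bounds for the square. Section 8 discusses the scope of the results.

## 2. Spectral Bisection and Unique Continuation

Spectral bisection comes from work of Fiedler [9] and of Pothen, Simon, and Liou [17]. Spielman and Teng [18] proved that some threshold cut of a well-shaped $d$-dimensional mesh has cut quotient $O(n^{-1/d})$, and that recursion yields a bisection of size $O(n^{1-1/d})$. That threshold need not be the median. Besides the roach, [11] describes a pinched three-dimensional mesh whose spectral cut is suboptimal but still has $O(n^{2/3})$ edges. Urschel and Zikatanov [19] studied the largest error of spectral bisection on general graphs, and Gunluk and Oliveira [12] gave graphs on which sweeping every eigenvector fails. None of these examples is a uniform mesh of the square or the cube, and we know of no earlier linear lower bound for such meshes.

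Our dichotomy reflects one for elliptic equations with rough coefficients. In three dimensions, Pliś [16] and K. Miller [15] constructed nonzero solutions that vanish on an open set, by passing repeatedly from one Fourier mode to a faster decaying one. See also Filonov [10] and Krymskii, Logunov, and Pagano [14]. The cascade in Section 5 uses their idea. What we add is its realization as the second eigenvector of an unweighted mesh.

In the plane, unique continuation holds for rough coefficients [2]. Discrete results on periodic planar graphs appear in [4, 6]. We need a different estimate, namely a polynomial lower bound for the second eigenvector on every small square of a mesh that need not be periodic. Our proof uses the conjugate function of a planar flow, as in [5], followed by a mean porosity argument in the spirit of [13]. Section 7 combines the symmetry argument of [11] with a discrete form of Ahlfors's reflection in a fractal curve [1].

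## 3. Terminology, Notation, and Background Results

A **$K$-uniform mesh** of $[0,N]^d$ is a face-to-face triangulation by straight simplices, each of which has diameter at most $K$ and contains a ball of radius $1/K$. We identify the mesh with its unweighted graph of vertices and edges, and denote its Laplacian by $B$. For fixed $K$ the degrees are bounded and $n=\Theta(N^d)$. Sorting the vertices by one coordinate gives a bisection with $O(n^{1-1/d})$ edges.

Given an eigenvector $u$ for $\lambda_2$, the **threshold cut** at $t$ consists of the edges between $\{u\le t\}$ and $\{u>t\}$. **Spectral bisection** takes $t$ to be the median. The associated vertex separator is a minimum vertex cover of the cut.

We write $\nabla f(e)$ for the difference of $f$ across the edge $e$, and $\operatorname{osc}f=\max f-\min f$. A norm without a subscript is the maximum norm. The set $Q(x,r)$ is the closed axis-parallel square with center $x$ and side $2r$. Maxima and oscillations over a square refer to the vertices in it. Its **inner** vertices are those at distance more than $K$ from its boundary.

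We use three standard facts about $K$-uniform meshes of a square. All constants depend only on $K$.

- **(P1)** $\lambda_2=\Theta(N^{-2})$.
- **(P2)** Every vertex set $S$ has at least $c\sqrt{\min(|S|,n-|S|)}$ boundary edges. The analogous bound holds in the dual graph on the triangles. By Cheeger's inequality, if $f$ is supported on $S$ and $|S|\le n/2$, then $\|f\|_2^2\le C|S|\,f^TBf$.
- **(P3)** Let $Q=Q(x,r)$ lie in the domain, and let $r_0\le r'\le r$. If $Bh=0$ at the inner vertices of $Q$, then $\operatorname{osc}_{Q(x,r')}h\le C(r'/r)^a\operatorname{osc}_Qh$, where $a>0$. The function $\tau$ with $B\tau=1$ at the inner vertices and $\tau=0$ elsewhere has maximum $\Theta(r^2)$.

The first two follow from the Poincaré and isoperimetric inequalities in a square. For the third, volume doubling and the Poincaré inequality pass from the grid to the mesh [7], and they imply the Harnack inequality and Gaussian bounds [8].

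We also use two published theorems.

- A graph with an automorphism of order two has a Laplacian eigenbasis consisting of even and odd vectors [11, Theorem 4.1].
- Two simple polygons whose vertices correspond in cyclic order have isomorphic triangulations that respect the correspondence and add only interior vertices [3].

## 4. Realizing Weighted Eigenvectors by Unweighted Meshes

Consider the box $[0,N]^2\times[0,Z]$, with $N$ and $Z$ integers. Its lattice points are **nodes**, and a node is even or odd according to the parity of $x+y+z$. Divide each unit cube into five tetrahedra, called **cells**. The central cell spans the four even corners. Each of the four corner cells spans an odd corner and its three neighbors. These cells form a triangulation in which odd nodes meet only axis-parallel edges. **Layer** $z$ is the set of nodes at height $z$, and **slab** $z$ is the set of cells between layers $z$ and $z+1$.

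Fix $\lambda>0$. Give a cell a weight $w(e)$ on each edge and a mass $m(v)$ at each corner. A function $f$ on its corners then draws the **current**
$$(If)(v)=\sum_{v'\ne v}w(vv')\bigl(f(v)-f(v')\bigr)-\lambda m(v)f(v).$$
We write $\Sigma r$ for the sum of the entries of a vector $r$. Thus $\Sigma If=-\lambda\sum_v m(v)f(v)$.

**Lemma 4.1.** *Let $f$ be nonconstant and let $r\in\mathbb R^4$. One can add $r$ to $If$ by changing each weight by at most $30\|r\|/\operatorname{osc}f$ and one mass by $|\Sigma r|/(\lambda\|f\|)$.*

*Proof.* Change the mass at a corner where $|f|$ is largest, so that the part of $r$ still to be added has sum zero. That part has norm at most $5\|r\|$. Split the corners at the largest gap between consecutive values of $f$. The edges across the split connect all four corners, and each has $|\nabla f|\ge\operatorname{osc}f/3$. Route the remaining vector along a spanning tree of these edges. Each edge carries at most $10\|r\|$, and we change its weight by its flow divided by $\nabla f$. □

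We next simulate a weighted cell by an unweighted triangulation of its interior.

A **fan** of size $k$ on the edge $ab$ of a tetrahedron $abcd$ is built as follows. Let $a'$ be the midpoint of $ab$. Choose points $p_1,\dots,p_k$ inside the triangle $a'cd$ so that $p_0=c,p_1,\dots,p_k,p_{k+1}=d$ is a strictly convex polygon. Triangulate this polygon in zigzag fashion, so that its degrees are at most four. The cones from $a$ and from $b$ over its triangles, together with the tetrahedra $abp_ip_{i+1}$, triangulate $abcd$ without subdividing its boundary. Every new vertex is adjacent to $a$ and $b$, and only $O(1)$ of them are adjacent to $c$ or $d$.

Suppose the weights and masses of a cell lie in $[1/H,H]$. Put $\Gamma=10H^2$ and $\lambda'=\lambda/\Gamma$, and let $M$ be large. We **fill** the cell in three steps.

1. Subdivide it from its barycenter $o$, and subdivide each of the four pieces from its barycenter. Label the last four points $p_v$, where the piece containing $p_v$ has $v$ as a corner.
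2. On each edge $e=ab$ of the cell, put a fan of size $k_e=\lfloor2Mw(e)\rfloor$, inside one of the tetrahedra $abop_v$.
3. On each edge $vp_v$, put a fan of size $k_v=\lfloor\Gamma Mm(v)-\frac12\sum_{e\ni v}k_e\rfloor$, inside the tetrahedron spanned by $p_v$ and a face of the cell.

The ten fans occupy different tetrahedra, and every interior vertex is adjacent to a corner. We fix one placement of the points for each fan size. For fixed $H$ and $M$, only finitely many shapes of tetrahedra then occur.

A cell **owns** its interior vertices and edges. Assign each node, and each edge between nodes, to one cell containing it. Let $L_T$ be the Laplacian of the edges owned by $T$, and let $D_T$ be the diagonal indicator matrix of the vertices it owns. Then $B-\lambda'=\sum_T(L_T-\lambda'D_T)$.

Given $f$ on the corners, let $F$ be the extension for which $(L_T-\lambda'D_T)F$ vanishes at the interior vertices. Define $Jf$ to be the restriction of $M^{-1}(L_T-\lambda'D_T)F$ to the corners. Being a multiple of a Schur complement, $J$ is symmetric.

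**Lemma 4.2.** *Let $M$ be large and $\lambda$ small. The following hold with $\eta=O(1/M+\lambda)$, where the constants depend only on $H$.*

(a) *$\|(J-I)f\|\le\eta(\operatorname{osc}f+\lambda\|f\|)$ and $|\Sigma(J-I)f|\le\eta\lambda\|f\|$.*

(b) *$\|F\|\le2\|f\|$. If $f>0$, then $F\ge\min f$.*

(c) *The cell owns $\Gamma M\sum_vm(v)+O(1)$ vertices. Any extension $F'$ of $f$ satisfies*
$$F'^TL_TF'\ge0.999M\sum_ew(e)\nabla f(e)^2,$$
$$F'^TD_TF'\le1.01\,\Gamma M\sum_vm(v)f(v)^2+O(F'^TL_TF').$$

*Proof.* The interior block of $L_T-\lambda'D_T$ is symmetric, has nonpositive off-diagonal entries, and has row sums at least $1-\lambda'\ge1/2$. Its inverse is therefore nonnegative, with $\ell^1$ operator norm at most $2$. Part (b) follows from the maximum principle.

For (a), define an extension $F_0$ as follows. It equals $(f(a)+f(b))/2$ on the fan of $ab$. It equals $f(v)$ at $p_v$ and on the fan of $vp_v$. At $o$ it takes any corner value. Up to an error of $\ell^1$ norm $O(\operatorname{osc}f)$, the vector $L_TF_0$ vanishes in the interior and equals $\sum_{v'}\frac12k_{vv'}(f(v)-f(v'))$ at the corner $v$. Hence
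$$\|F-F_0\|_1=O(\operatorname{osc}f+\lambda M\|f\|).$$
Since $\Sigma Jf=-(\lambda'/M)\,\Sigma D_TF$, the choice of $k_v$ gives the second bound in (a).

We also obtain $\|(J-I)f\|=O(\operatorname{osc}f/M+\lambda\|f\|)$. If $f$ vanishes at some corner, then $\|f\|\le\operatorname{osc}f$, and the first bound follows. For $f\equiv1$, symmetry gives $((J-I)1)(v)=\Sigma(J-I)\delta_v$, which is at most $\eta\lambda$ in absolute value. Every $f$ is a sum of functions of these two kinds.

The count in (c) is immediate. For the first inequality, note that the fan of $e$ contains $k_e$ edge-disjoint paths of length two between the ends of $e$. For the second, apply $F'(y)^2\le1.005f(v)^2+201(F'(y)-f(v))^2$ to each interior vertex $y$ and an adjacent corner $v$. Use $v$ for the fan of $vp_v$, and average over $a$ and $b$ for the fan of $ab$. □

The next proposition is the rounding procedure. Its error is relative to the local oscillation, however small that oscillation is.

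**Proposition 4.3.** *Given $H$ and $\varepsilon>0$, the following holds for all sufficiently large $M$ and sufficiently small $\lambda$. Suppose all weights and masses lie in $[2/H,H/2]$. Let $U$ be a function on the nodes, and put $g_T=\operatorname{osc}_TU$ and $h_T=\max_T|U|$. Assume:*

**(R1)** *$g_T>0$, $\lambda h_T\le Hg_T$, and $g_T\le Hg_{T'}$ whenever $T$ and $T'$ share a node;*

**(R2)** *$\sum_{T\ni v}(I_TU)(v)=0$ at every node $v$ below the top layer.*

*Then the weights and masses can be changed by at most $\varepsilon$ so that the filled mesh has a vector $u$ with two properties. First, $Bu=\lambda'u$ except at the nodes of the top layer. Second, $|u-U|\le\varepsilon g_T$ at the corners of every cell $T$.*

*Proof.* Constants depend only on $H$. Since $g_T\le2h_T$, the numbers $h_T$ of neighboring cells are also comparable. For a unit square $Q$ in a layer, let $g_Q$ and $h_Q$ be those of the central cell above it.

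Choose a small $\theta$, and then make $\eta$ much smaller than $\theta$. We work upward. At stage $z$, the slabs below layer $z$ are filled, $u$ is defined up to layer $z$, and the equation holds below that layer. We maintain two invariants.

1. At the corners of each square $Q$ of layer $z$, we have $|u-U|\le\theta g_Q$.
2. On layer $z$, we have $\sum_{T\text{ in slab }z-1}(J_Tu-I_TU)=\sum_Qd_Q$. Here $d_Q$ is supported on the corners of $Q$, with $\|d_Q\|\le\theta g_Q$ and $|\Sigma d_Q|\le\theta\lambda h_Q$.

At stage $0$, take $u=U$ on layer $0$ and $d_Q=0$.

*Cancelling the old errors.* Each square $Q$ is the union of the bottom faces of two cells $T,T'$ in slab $z$. Write $d_Q=d_T+d_{T'}$, with each part supported on the corresponding face, $\Sigma d_{T'}=0$, and both parts of norm at most $2\|d_Q\|$. Put $d_T=0$ for the other cells of the slab.

Let $\bar U$ equal $u$ on layer $z$ and $U$ on layer $z+1$. The vector $r=I_TU-d_T-I_T\bar U$ satisfies $\|r\|=O(\theta g_T)$ and $|\Sigma r|=O(\theta\lambda h_T)$. By Lemma 4.1, changes of $O(\theta)$ in the weights and masses give a current operator $\bar I_T$ with
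$$\bar I_T\bar U=I_TU-d_T.$$
By (R2) and the second invariant, these currents cancel those of slab $z-1$ exactly on layer $z$. Fill the cells of slab $z$ according to the changed weights and masses.

*Solving for the next layer.* Put $u=U+\phi$ on layer $z+1$, and set $\phi=0$ on layer $z$. The equation at a node $v$ of layer $z$ becomes
$$\sum_T(J_T\phi)(v)=\sum_T\bigl((\bar I_T-J_T)\bar U\bigr)(v),$$
where $T$ ranges over the cells of slab $z$ that contain $v$. The right side is $O(\eta g_T)$ by Lemma 4.2(a) and (R1).

The coefficients on the left are bounded, and that of the node $v^+$ directly above $v$ has magnitude at least $1/(2H)$. If $v$ is odd, then $\phi(v^+)$ is the only unknown in its equation. These equations determine $\phi$ at the even nodes of layer $z+1$. If $v$ is even, its equation involves only $\phi(v^+)$ and values already determined. Hence the system has a solution, with $|\phi|=O(\eta g_T)$ at the corners of $T$. Extend $u$ into each cell as in the definition of $J$.

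*Bounding the new errors.* Let
$$e_T=J_Tu-\bar I_T\bar U=(J_T-\bar I_T)u+\bar I_T\phi.$$
Then $\|e_T\|=O(\eta g_T)$ and $|\Sigma e_T|=O(\eta\lambda h_T)$. The sum $\sum_Te_T$ vanishes on layer $z$. On layer $z+1$ it equals the function in the second invariant.

Move each entry of $e_T$ on layer $z$ to the node above it. This changes neither $\sum_Te_T$ nor $\Sigma e_T$, and it supports $e_T$ on the top square of its cube. Adding the five vectors of each cube gives the new $d_Q$. Both invariants hold again because $\eta$ is much smaller than $\theta$. Finally, $\theta$ can be taken small compared with $\varepsilon$. □

## 5. A Bad Family of Meshes of the Cube

### 5.1. A cascade of frequencies

We use a large integer $\Lambda$, a small mass $\mu$, and a small frequency $\omega_*$ for which $\pi/\omega_*$ is a power of two. Let $N$ be a large power of two, and put
$$\omega_j=2^j\pi/N\quad(0\le j\le q),\qquad\omega_q=\omega_*,\qquad\lambda=\omega_0^2/8.$$
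Let $\varphi_j=\cos\omega_jx$ for even $j$ and $\varphi_j=\cos\omega_jy$ for odd $j$. Our function is
$$U=\sum_jA_j(z)\varphi_j,$$
where the amplitudes $A_j$ are nonnegative and continuously differentiable. The **rate** of mode $j$ is $-A_j'/A_j$.

We divide $[0,Z]$ into intervals with integer endpoints. Each interval has horizontal conductivities $\alpha,\beta$ and a density $m$. Write $\sigma_j=\alpha$ for even $j$ and $\sigma_j=\beta$ for odd $j$. The first interval is the head. It is followed by a speed-up and a handover for each $j=0,\dots,q-1$, and then by the tail. Outside the head, $m=\mu$. Amplitudes not mentioned in an interval are zero there.

- **Head.** This is $[0,N]$, with $\sigma_0=1/16$, $\sigma_1=1$ and $m=1$. Put $A_0=\cos(\omega_0z/4)$. Its rate at $z=N$ is $\omega_0/4$.
- **Speed-up $j$.** Let $\sigma_*\in(0,1/16)$ solve $\int_{1/4}^1ds/(s^2-\sigma_*)=\pi$. It exists because the integral increases from $3$ to $\infty$. The interval has length $\pi/\omega_j$, with $\sigma_j=\sigma_*$ and $\sigma_{j+1}=1$. Continue $A_j$ by $A_j''=\sigma_*\omega_j^2A_j$. Its rate $\kappa$ obeys $\kappa'=\kappa^2-\sigma_*\omega_j^2$, and so rises from $\omega_j/4$ to $\omega_j$.
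- **Handover $j$.** The interval has length $2\Lambda\pi/\omega_j$, with $\sigma_j=1$ and $\sigma_{j+1}=1/16$. Parametrize it affinely by $t\in[-\Lambda\pi,\Lambda\pi]$. Fix a smooth function $\chi$ with values in $[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$A_j=a_je^{-t}\chi(\Lambda\pi-t),\qquad A_{j+1}=a_je^{-t/2}\chi(\Lambda\pi+t),$$
where $a_j$ makes $A_j$ continuous. At the end only mode $j+1$ remains, with rate $\omega_{j+1}/4$.
- **Tail.** Here $\sigma_q=1/16$ and $\sigma_{q+1}=1$, and $A_q$ decays at the constant rate $\omega_*/4$.

The tail begins below $Z_1=(3+4\Lambda)N$. Put $Z_2=Z_1+2N$ and $Z=4Z_2$.

Let $A=\max_jA_j$. Let $\omega$ be the frequency $\omega_j$ of the current interval, with $j=0$ in the head and $j=q$ in the tail. In this subsection all implied constants are absolute. Both $A$ and $\omega$ change by bounded factors over unit distance. On each interval, the derivatives of $U$ of order $i\le3$ are $O(\omega^iA)$.

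We now assign weights. Put $\rho=1/100$. In a slab with parameters $\alpha,\beta,m$, use the following nominal values.

| Edge or node | Nominal value |
|---|---|
| edges in directions $x,\ y,\ z$ | $\alpha,\ \ \beta,\ \ 1$ |
| diagonals in planes $xy,\ xz,\ yz$ | $\rho(\alpha+\beta-1),\ \ \rho(\alpha+1-\beta),\ \ \rho(\beta+1-\alpha)$ |
| odd nodes, even nodes | $m,\ \ (1+4\rho)m$ |

In the infinite mesh, an axis edge lies in $4$ cells, a diagonal in $6$, an odd node in $8$, and an even node in $32$. Each cell receives the corresponding fraction of the nominal value. One of $\alpha,\beta$ is $1$ and the other is $1/16$ or $\sigma_*$. All weights therefore lie between positive absolute constants.

**Lemma 5.1.** *Suppose $\Lambda$ is large enough and $\mu,\omega_*$ are small enough. Then $U$ satisfies (R1) with an absolute constant. It satisfies (R2) after each weight is changed by at most $0.1\%$.*

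*Proof.* We first show that, at every point $p$ of a cell $T$,
$$g_T=\Theta\bigl(|\operatorname{grad}U(p)|+\omega^2A\bigr).\tag{5.1}$$
Taylor's theorem gives the upper bound, and it also gives $g_T\ge c|\operatorname{grad}U(p)|-C\omega^2A$. It remains to prove $g_T\ge c\,\omega^2A$.

Suppose the mode $j$ of largest amplitude depends on $x$; the other case is symmetric. Because $\pi/\omega_j$ is an integer,
$$|\sin(\omega_j(x+\tfrac12))|\ge\sin(\omega_j/2)\quad\text{for integers }x.\tag{5.2}$$
So this mode changes by $\Omega(\omega^2A)$ across each edge in direction $x$, and every corner cell has such an edge. A central cell has horizontal edges in directions $(1,1)$ and $(1,-1)$. The amplitudes are nonnegative, so on one of these edges the increments of the two modes do not cancel. This proves (5.1), which implies (R1).

Call mode $j$ **faint** at height $z$ if $z$ is within distance $1$ of a point of a handover where its factor $\chi$ is less than $1$. At such a height, the derivatives of $A_j$ of order $i\le 3$, including $A_j$ itself, are $O(e^{-\Lambda}\omega^iA)$. The other mode has rate $\Omega(\omega)$, so $|\operatorname{grad}U|=\Omega(\omega A)$ there. Where mode $j$ is not faint, it satisfies
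$$A_j''=(\sigma_j\omega_j^2-\lambda m)A_j+O(\mu\omega^2A_j).\tag{5.3}$$

Now we compute the total current of a mode that depends on $x$. Reflect the mesh and $U$ evenly in the bottom and lateral faces of the box. The total current at a boundary node is then the total in the reflected mesh, halved once for each face containing the node.

Let bars denote averages over the two slabs meeting a layer, and write $\delta^2A_j=A_j(z+1)+A_j(z-1)-2A_j(z)$. At an odd node the total current is
$$\bigl(-\delta^2A_j+\bar\alpha(2-2\cos\omega_j)A_j-\lambda\bar mA_j\bigr)\varphi_j.$$
At an even node there are also diagonals. The nominal $xz$ and $yz$ weights sum to $2\rho$, and the $xy$ and $xz$ weights sum to $2\rho\alpha$. The diagonals therefore contribute $4\rho(-\delta^2A_j+\bar\alpha\omega_j^2A_j)\varphi_j$, up to third-order terms. With the extra mass, the total at an even node is $1+4\rho$ times the expression above, up to third-order terms.

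Also, $\delta^2A_j$ is the average of the one-sided second derivatives, up to third order. By (5.3), the total current on layer $z$ has the form
$$(R+(-1)^{x+y}R')\varphi_j,$$
where $R$ and $R'$ depend only on $j$ and $z$. They are $O((\omega_*+\mu)\omega^2A_j)$ if the mode is not faint, and $O(e^{-\Lambda}\omega^2A)$ if it is faint.

We cancel this current by a flow along each line in direction $x$. For $\xi=\omega_j$ and for $\xi=\pi-\omega_j$,
$$\tfrac12+\sum_{i=1}^x\cos\xi i=\frac{\sin(\xi(x+\frac12))}{2\sin(\xi/2)}.$$
The complete sum from $0$ to $N$, with both end terms halved, is zero. So the flow exists. By (5.2), its magnitude on the edge from $x$ to $x+1$ is
$$O\bigl((|R|+|R'|)\,|\sin(\omega_j(x+\tfrac12))|/\omega\bigr).$$
If the mode is not faint, this is $O((\omega_*+\mu)|\partial_xU|)$ at the midpoint of the edge. If it is faint, this is $O(e^{-\Lambda}\omega A)$. By (5.1), in both cases it is $O((\omega_*+\mu+e^{-\Lambda})g_T)$ for a cell $T$ containing the edge.

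Modes that depend on $y$ are treated in the same way. Assign the flow on each edge to one cell containing that edge, and apply Lemma 4.1. The vectors added have sum zero, so no mass changes. □

### 5.2. The counterexample

**Theorem 5.2.** *There are constants $K,c>0$ and arbitrarily large $K$-uniform meshes of a cube with the following properties. The eigenvalue $\lambda_2$ is simple. The spectral bisection contains a matching of at least $cn$ edges, and so does every threshold cut with at least $(1/2-c)n$ vertices on each side. In particular, the resulting edge and vertex separators have size $\Theta(n)$.*

*Proof.* Choose the parameters in the order $\Lambda,\omega_*,\mu,H,\varepsilon,M,N$. Each is taken sufficiently large or small in terms of the earlier ones. Apply Lemma 5.1 and Proposition 4.3 to obtain a filled mesh and a vector $u$. All weights and masses used are within $0.5\%$ of their original values.

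Compressing the $z$ axis by the constant factor $Z/N$ turns the box into a cube without changing the graph. Only finitely many tetrahedra occur up to congruence, so the mesh is $K$-uniform with $K$ independent of $N$. We continue to use the uncompressed coordinates.

*The third eigenvalue.* Let $F$ be any vector, and let $f$ be its restriction to the nodes. Put $E=\sum_T\sum_ew_T(e)\nabla f(e)^2$, using the original weights. Give each node of the head $[0,N]^3$ the weight $\nu(v)=2^{-i}$, where $i$ is the number of faces of the head that contain it.

The axis edges of the head form a weighted product of three paths. Relative to $\nu$, its eigenfunctions are products of cosines, and its eigenvalues are
$$\tfrac14\sin^2(i\omega_0/2)+4\sin^2(j\omega_0/2)+4\sin^2(l\omega_0/2),\qquad0\le i,j,l\le N.$$
The third smallest is $\frac14\sin^2\omega_0=(2-o(1))\lambda$.

Require $f$ to be $\nu$-orthogonal to $1$ and $\cos\omega_0x$ on the head. Then $\sum\nu f^2\le(\frac12+o(1))E/\lambda$. Cauchy–Schwarz along vertical lines gives $\sum f^2\le C_\Lambda E/\lambda$, where this sum is over all nodes. The head cells give a node mass at most $1.05\nu(v)$, and the other cells give it mass $O(\mu)$. For small $\mu$ we obtain
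$$\sum_T\sum_vm_T(v)f(v)^2\le0.55E/\lambda.$$
Lemma 4.2(c) now gives $F^TBF\ge0.99ME$ and
$$\|F\|_2^2\le(0.57/\lambda'+O(1))\,F^TBF.$$
Only two linear conditions were imposed, so $\lambda_3\ge\frac32\lambda'$ for large $N$.

*The second eigenvector.* The vector $(B-\lambda')u$ is supported on the top layer and has Euclidean norm $O(NA(Z))$. Expand $u$ in an orthonormal eigenbasis, and let $u'$ be its component along the second basis vector. All other eigenvalues are at distance at least $\lambda'/2$ from $\lambda'$. Hence
$$\|u-u'\|_2=O(N^3A(Z)).$$
This is exponentially small, whereas $\|u\|_2\ge1/2$. It follows that $u'\ne0$ and $\lambda_2=(1+o(1))\lambda'$. In particular, $\lambda_2$ is simple. The argument below applies equally to $u'$ and $-u'$.

Put $\tau=10A(Z_2)$. This is exponentially small in $N$, and $\|u-u'\|=o(\tau)$.

*The median.* Let $n_1,n_2,n_3$ count the vertices owned by cells at heights in $[0,N]$, $[N,Z_2]$ and $[Z_2,Z]$, respectively. By Lemma 4.2(c), a unit cube of density $m$ owns $\Gamma M(1.02m+O(\varepsilon))$ vertices. Since $\varepsilon$ is much smaller than $\mu$, we have $n_3\ge2n_2$ and $n_3\ge\mu\Gamma MN^3$. Also $n_3=\Omega(n)$.

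By Lemma 4.2(b), $|u'|\le\tau$ on the third group.

Consider a head cell at distance at least $2$ from the plane $x=N/2$. At its corners $|U|=\Omega(1/N)$, while $g_T=O(1/N)$, both with absolute constants. By Lemma 4.2(b), all its vertices have $|u'|>\tau$, with the sign of $\cos\omega_0x$. The two halves of the head own the same number of vertices, up to $O(\varepsilon\Gamma MN^3)$. Thus each of the sets $\{u'>\tau\}$ and $\{u'<-\tau\}$ has size at most
$$\frac{n_1}2+O\bigl(\varepsilon\Gamma MN^3+\Gamma MN^2\bigr)+n_2\le\frac n2-\frac{n_3}5.$$
For small $c$, the median and every threshold in the statement therefore lie in $[-\tau,\tau]$.

*The cut.* For $Z_1\le z\le Z_1+N$ we have $U=A(z)\varphi_q$ and $A(z)\ge e^{\omega_*N/4}\tau/10$. Take a lattice line at such a height, in the direction in which $\varphi_q$ varies. At the multiples of $\pi/\omega_*$ along it, $u'$ is alternately above $\tau$ and below $-\tau$. Each of the $\omega_*N/\pi$ intervening segments contains a cut edge. Taking alternate segments on each of the $(N+1)^2$ lines gives a matching of $\Omega(N^3)=\Omega(n)$ cut edges. □

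## 6. A Sublinear Bound for Meshes of the Square

Fix a $K$-uniform mesh of $[0,N]^2$ with $N$ large, and an eigenvector $u$ for $\lambda=\lambda_2$. Constants in this section depend only on $K$. We show that a dense cut forces $u$ to be extremely flat somewhere, and that planarity forbids this.

**Lemma 6.1.** *There is a constant $L$ such that the following hold whenever $r\ge r_0$ and the squares involved lie in the domain.*

(a) *$\lambda r^2\max_{Q(x,r)}|u|\le C\operatorname{osc}_{Q(x,r)}u$.*

(b) *$\operatorname{osc}_{Q(x,r)}u\le\frac14\operatorname{osc}_{Q(x,Lr)}u$.*

*Proof.* For a square $Q$, let $h$ be harmonic at its inner vertices and equal to $u$ elsewhere.

If $\operatorname{osc}_Qu\ge\frac12\max_Q|u|$, then (a) follows from (P1). Otherwise we may assume that $u\ge\frac12\max_Q|u|$ on $Q$. The maximum principle gives
$$\tfrac12\lambda\max_Q|u|\cdot\tau\le u-h\le\operatorname{osc}_Qu,$$
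with $\tau$ as in (P3). This proves (a).

For (b), take $Q=Q(x,\sqrt Lr)$. By (P3), and by (a) applied to $Q(x,Lr)$,
$$\|u-h\|\le C\lambda Lr^2\max_Q|u|\le C'L^{-1}\operatorname{osc}_{Q(x,Lr)}u.$$
Also $\operatorname{osc}_{Q(x,r)}h\le CL^{-a/2}\operatorname{osc}_Qu$. Take $L$ large. □

Let $s>0$. Call a connected component of $\{u>3s\}$ or of $\{u<-3s\}$ **large** if it has more than $c_1n$ vertices, where $c_1$ is a small constant. There are $O(1)$ large components.

Let $S$ be a component that is not large, and put $f=(|u|-3s)1_S$. Then $f^TBf\le|f^TBu|=\lambda(\|f\|_2^2+3s\|f\|_1)$. By (P1), (P2) and the choice of $c_1$, we get $\|f\|_2^2\le3s\|f\|_1$. Hence $\|f\|_1\le3s|S|$, and so
$$\sum_{v\text{ in no large component}}|u(v)|\le6sn.\tag{6.1}$$

Fix a base triangle. In the dual graph on the triangles, let crossing the edge $e$ cost $|\nabla u(e)|$. Let $D_s$ be the set of triangles at distance at most $s$ from the base. Let $E_s$ be the set of edges of those triangles.

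**Lemma 6.2.** *Suppose $|u|\le s$ at the corners of the base triangle. Then every edge of $E_s$ has an end where $|u|\le2s$, and*
$$\sum_{e\in E_s}\min(|\nabla u(e)|,s)^2\le Cs^2.$$

*Proof.* Consecutive edges crossed by a dual path share a vertex. So if a dual path from the base has cost at most $s$, both ends of every edge it crosses have $|u|\le2s$. Each triangle of $D_s$ therefore has two corners with $|u|\le2s$, which proves the first claim.

Send flow $|\nabla u(e)|$ downhill along each edge. This flow is acyclic, with net outflow $\lambda u(v)$ at $v$. Decompose it into weighted paths from sources to sinks. By (6.1) and (P1), the paths that start or end outside the large components have total weight $O(s)$. Group the other paths by their initial and final large components.

Consider one group, running from $X$ to $Y$. Let $\Phi$ be its total weight, and let $\Phi(e)$ be its flow on $e$. In this paragraph and the next, dual walks may also use the outer face. If a closed dual walk crosses no edge inside $X$ or inside $Y$, its winding number is constant on each of these sets. The flux of the group across it is then an integer multiple of $\Phi$. Flux along such walks from the base thus defines a function $\psi$ on the faces they reach, with values in $\mathbb R/\Phi\mathbb Z$. On $D_s$, the values of $\psi$ lie in the image of $[-s,s]$.

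Let $t\in(-3s,3s)$ be a number that is not a value of $u$. The threshold cut at $t$ separates $X$ from $Y$. A minimal subset that still separates them is a bond, so it corresponds to a simple dual cycle. Every path of the group crosses the threshold cut exactly once. It therefore does so on this bond, from the side of $X$ to the side of $Y$. If the cycle meets $D_s$, then $\psi$ travels monotonically once around $\mathbb R/\Phi\mathbb Z$ along it. Its edges correspond to arcs of lengths $\Phi(e)$ with disjoint interiors.

If $e\in E_s$, then one end of its arc lies in the image of $[-s,s]$. A part of the arc of length $\min(\Phi(e),s)$ therefore lies in the image of $[-2s,2s]$. Consequently the sum of $\min(\Phi(e),s)$ over the edges of $E_s$ cut at $t$ is at most $4s$.

Adding the $O(1)$ groups and the leftover paths gives
$$\sum_{e\in E_s\text{ cut at }t}\min(|\nabla u(e)|,s)\le Cs.$$
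By the first claim, each $e\in E_s$ is cut for a set of $t\in(-3s,3s)$ of measure at least $\min(|\nabla u(e)|,s)$. Integrating over $t$ completes the proof. □

**Lemma 6.3.** *After increasing $r_0$, there is a constant $C_0$ such that $\operatorname{osc}_Qu\ge N^{-C_0}\|u\|$ for every square $Q$ in the domain with side at least $2r_0$.*

*Proof.* We may assume that $Q$ has side $2r_0$. Take the base triangle at its center. Let $s_0$ be any number greater than $C\max_Q|u|$, where $C$ is large enough that $D_{s_0}$ contains all triangles meeting the concentric square of half the side. By choosing $r_0$ large, we make $|D_{s_0}|$ larger than any prescribed constant.

For $s\ge s_0$, define a function on the triangles by
$$f=\min\bigl(1,(\mathrm{dist}/s-1)^+\bigr),$$
where $\mathrm{dist}$ is the distance from the base. Lemma 6.2, applied with $2s$, bounds $\sum(\nabla f)^2$ in the dual graph by a constant. In particular, only $O(1)$ dual edges join $D_s$ directly to the complement of $D_{2s}$. Hence $\nabla f$ is nonzero on at most $3|D_{2s}\setminus D_s|+O(1)$ dual edges.

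Let $k$ be the smaller of $|D_s|$ and the number of triangles outside $D_{2s}$. Applying (P2) to the level sets of $f$ gives $\sum|\nabla f|\ge c\sqrt k$. By Cauchy–Schwarz,
$$|D_{2s}\setminus D_s|\ge c'k-C.$$
As long as $k$ exceeds a constant, doubling $s$ therefore either expands $D_s$ or shrinks its complement by a fixed factor. After $O(\log N)$ doublings we reach a value $s\le N^{O(1)}s_0$ for which only $O(1)$ triangles lie outside $D_s$.

For this $s$ there is no large component. Indeed, such a component would contain $\Omega(n)$ edges, none of them in $E_s$. Now (6.1) gives $\|u\|\le6sn$. Letting $s_0$ decrease to $C\max_Q|u|$ yields $\max_Q|u|\ge N^{-O(1)}\|u\|$. Lemma 6.1(a) finishes the proof. □

**Theorem 6.4.** *For every $K$ there are $c,C>0$ with the following property. On every $K$-uniform mesh of a square, every threshold cut of every eigenvector for $\lambda_2$ has at most $Cn^{1-c}$ edges.*

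*Proof.* Fix a nonempty threshold cut at $t$, so that $|t|\le\|u\|$. Choose a multiple $b$ of $4$ so large that $p=\lfloor b/(8L)\rfloor$ satisfies $p\ge5(C_0+1)\log_2b$. Repeatedly divide the domain into $b^2$ equal squares. Stop at the last generation $i$ whose squares have side at least $2r_0$. Then $b^i=\Theta(N)$.

Call a square **active** if it contains an end of a cut edge, and put $M(Q)=\max_Q|u-t|$. Suppose that all children of $Q$ are active, and let $r$ be their side. For every vertex $v\in Q$, the square $Q(v,2r)$ contains both ends of a cut edge. If $Q(v,2Lr)\subset Q$, Lemma 6.1(b) gives
$$|u(v)-t|\le\operatorname{osc}_{Q(v,2r)}u\le\tfrac12\max_{Q(v,2Lr)}|u-t|.$$
Iterating $p$ times shows that the $b^2/4$ central children $Q'$ have $M(Q')\le2^{-p}M(Q)$.

Every child satisfies $M(Q')\le M(Q)$. Whether or not all children are active, it follows that
$$\sum_{Q'\text{ active child}}M(Q')^\theta\le b^2\max\Bigl(1-b^{-2},\ \tfrac34+\tfrac142^{-\theta p}\Bigr)M(Q)^\theta\le b^22^{-\theta p/5}M(Q)^\theta,$$
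for a sufficiently small constant $\theta>0$.

The whole domain has $M\le2\|u\|$. By Lemma 6.3, every square of generation $i$ has $M\ge\frac12N^{-C_0}\|u\|$. The number of active squares in that generation is therefore
$$O\bigl(N^{\theta C_0}b^{2i}2^{-\theta pi/5}\bigr)=O(N^{2-\theta}).$$
Each of them meets $O(1)$ edges. □

## 7. A Bad Family of Meshes of the Square

The exponent in Theorem 6.4 cannot be made independent of $K$. As in the roach, we force the cut to follow a symmetry of the graph. Here the symmetry fixes a fractal path.

**Theorem 7.1.** *For every $\epsilon>0$ there are a constant $K$ and arbitrarily large $K$-uniform meshes of a square on which $\lambda_2$ is simple and spectral bisection cuts $\Omega(n^{1-\epsilon})$ edges.*

*Proof.* Fix a large integer $b$. In the interior of a square of side $b$, place $k\ge b^2/9$ disjoint axis-parallel unit squares, called holes. Draw a simple polygonal path through the interior from the midpoint of the left side to the midpoint of the right side. Let it cross each hole along its horizontal midline and otherwise avoid the holes. Divide the boundaries of the square and of the holes into edges of length $1/2$.

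The path splits the complement of the holes into two simple polygons. Their vertices correspond by the identity on the path, and by reflection in the horizontal midline on the boundary of the square and of each hole. Triangulate the two polygons compatibly [3]. The result is a **shell** with an involution that exchanges the polygons and fixes the path.

Let $\mathcal M_0$ be the unit square divided into eight triangles by its diagonals and midlines, with the reflection in its horizontal midline. To form $\mathcal M_i$, enlarge the shell by the factor $b^{i-1}$. Divide each of its triangles into $b^{2(i-1)}$ congruent triangles similar to it, and fill each hole with $\mathcal M_{i-1}$. The boundary subdivisions and the involutions agree.

Thus $\mathcal M_i$ is a mesh of a square of side $W=b^i$, with uniformity constant depending only on $b$. Its involution fixes a path $P$ with at least $k^i$ vertices, and exchanges the two sides of $P$.

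Attach rectangles of height $DW$ above and below, where $D$ is a large integer constant. Triangulate them as mirror images, using a grid of spacing $1/2$ with one diagonal in each grid square. The involution extends. Each rectangle has rows $0,\dots,\ell$, where $\ell=2DW$ and row $0$ is shared with $\mathcal M_i$.

*The eigenvector is odd.* Consider the odd vector that vanishes on $\mathcal M_i$ and equals $\pm\sin(\pi j/2\ell)$ on row $j$ of the two rectangles. Consecutive rows are joined by fewer than two edges per vertex. Its Rayleigh quotient is therefore at most $(\pi^2/2+o(1))/\ell^2$.

Now let $f$ be even and orthogonal to the constants, and put $E=f^TBf$. Let $\bar f$ be its mean on either rectangle. The second eigenvalue of the rectangular grid gives
$$\sum_{\text{rectangles}}(f-\bar f)^2\le(1+o(1))\ell^2E/\pi^2.$$
Let $f^*$ be the mean of $f$ on rows $0,\dots,2W$ of the upper rectangle. Apply the Poincaré inequality (P1) to the union of those rows with $\mathcal M_i$. This gives $\sum_{\mathcal M_i}(f-f^*)^2\le C_bW^2E$. Cauchy–Schwarz along the columns gives $(\bar f-f^*)^2\le\ell E/W$. Hence
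$$\|f\|_2^2\le\sum(f-\bar f)^2\le\bigl(1+o(1)+C_b'/D\bigr)\ell^2E/\pi^2.$$
For large $D$, every nonconstant even eigenvector has eigenvalue at least $0.9\pi^2/\ell^2$. By the even–odd decomposition, every eigenvector for $\lambda_2$ is odd.

*The cut.* The path $P$ has no chord, because a chord and its image would be distinct straight edges with the same ends. Thus every triangle, and every edge not on $P$, has a vertex off $P$. It follows that the vertices strictly on one side of $P$ induce a connected graph, and that every vertex of $P$ has a neighbor among them.

An odd eigenvector vanishes on $P$, so it restricts to an eigenvector of the principal submatrix of $B$ for one side. Conversely, every eigenvector of that submatrix extends to an odd eigenvector of $B$. By the Perron–Frobenius theorem, $\lambda_2$ is simple, and its eigenvector is positive on one side of $P$ and negative on the other.

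The median is therefore zero, and the cut has at least $k^i$ edges. Since $n=\Theta(b^{2i})$, this is $\Omega(n^{1-\epsilon})$ when $b$ is large enough. Compressing vertically by the factor $2D+1$ turns the domain into a square. □

## 8. A Note on the Scope of the Results

As in [11], our theorems concern exact eigenvectors. In Theorem 5.2 the entries near the cut are exponentially small, so an approximate eigenvector may give a different cut. The recursive algorithm of Spielman and Teng [18] keeps its $O(n^{2/3})$ guarantee on these meshes. Theorem 5.2 shows that no sufficiently balanced threshold cut of the second eigenvector can replace it, even on a cube.

Our uniformity constants are far worse than those of a good mesh generator. We do not know whether a linear cut can occur on uniform Delaunay meshes of the cube. We also do not know how fast the best constant $c$ in Theorem 6.4 tends to zero as $K$ grows.
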